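\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\spn}{\mathop{\mathrm{span}}}
\newcommand{\lattice}{\mathop{\mathrm{lattice}}}

\title{\bf A direct proof of the density of Koopman eigenfunctions built from a non-recurrent set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the density theorem of Korda and Mezi\'c. The theorem concerns the region swept out in finite time by a closed non-recurrent set under the flow of a Lipschitz vector field. It states that every continuous function on this region is a uniform limit of linear combinations of Koopman eigenfunctions. The boundary functions may be taken from any sequence with uniformly dense span, and the eigenvalues from the additive lattice generated by any conjugation-invariant set not contained in the imaginary axis. The published proof combines a reduction step with the Stone--Weierstrass theorem. The proof given here needs neither: the approximant is written down as a binomial average of snapshots of the function, and its error is bounded using the variance of the binomial distribution. For observables that are Lipschitz in time, uniformly over the trajectories, the same formula gives an error of order $m^{-1/2}$ with $m+1$ eigenfunctions, provided that the boundary functions can be chosen freely.
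\end{abstract}

\section{Introduction}

The Koopman operator~\cite{koopman} describes a nonlinear dynamical system through its linear action on observables. Each of its eigenfunctions evolves as an exponential in time. An observable close to the span of finitely many eigenfunctions can therefore be predicted by a finite-dimensional linear system, and it matters which observables can be approximated in this way.

Korda and Mezi\'c~\cite{km} answered this question for transient dynamics. They prescribe a function on a non-recurrent set and propagate it along the flow with a chosen exponential rate. Their main theorem \cite[Theorem~2]{km} says that the resulting eigenfunctions have dense span, under hypotheses recalled in Theorem~\ref{thm:main} below. The construction is related to the open eigenfunctions of~\cite{mezic} and is studied further in~\cite{bollt}. The theorem is the basis of the universality statements in~\cite{kkr,kegp}.

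The simplest earlier proof known to us is the one in the final version of~\cite{km}. It is credited there to C.~Schlosser and replaced a more involved argument that required an extra assumption. It first enlarges the family of eigenfunctions by admitting all continuous boundary functions, and shows by a perturbation estimate that this does not change the closed span. It then checks that the enlarged span is closed under products and conjugation, contains the constants and separates points. The approximation itself is left to the Stone--Weierstrass theorem.

In this work we prove the same statement with one formula and one estimate. The hypotheses supply a real eigenvalue $a\neq0$ together with its multiples. After an affine rescaling, $e^{at}$ runs from $0$ to $1$ and can be used as the success probability of a binomial distribution. Averaging snapshots of the observable against this distribution yields a linear combination of eigenfunctions that is close to the observable. No approximation theorem is invoked, not even that of Weierstrass on an interval, and no result of~\cite{km} is used. We also show that the hypotheses force the non-recurrent set to be compact. The published proof needs this fact as well, although it is not discussed there.

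The tools are classical. Binomial averaging is Bernstein's proof of the Weierstrass theorem~\cite{bernstein}, which is well known to work for vector-valued functions, and the quadratic bound on increments is the device used by Korovkin~\cite{korovkin}. Up to normalization, our weights are the Bernstein basis for equidistant exponents of \cite[Proposition~15]{akr}; see also~\cite{mn}. In the Koopman setting, Bernstein polynomials in the \emph{state} variables were used in~\cite{ym} to approximate the operator. What is new here, as far as we know, is their use in the \emph{time} variable to prove the theorem of~\cite{km}.

\paragraph{Notation} We write $\Nb=\{1,2,\ldots\}$ and $\Nb_0=\Nb\cup\{0\}$. The symbol $\C(Y)$ stands for the continuous functions from $Y$ to $\Cb$, and $\|\cdot\|_2$ for the Euclidean norm. Spans consist of finite linear combinations with complex coefficients.

\section{Koopman operator}

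The setting is that of~\cite{km}. The system is
\[
\dot x=f(x),\qquad x\in X\subset\Rb^n,
\]
where $f$ is Lipschitz on $X$ and the flow $S_t:X\to X$ exists for all $t\ge0$. We use three standard consequences of the Lipschitz condition: $S_t(x)$ is jointly continuous in $(x,t)$, the identity $S_{t+s}=S_t\circ S_s$ holds, and each $S_t$ is injective.

The Koopman operator acts on observables by $\Kc_th=h\circ S_t$. A function $\phi$ is an eigenfunction with eigenvalue $\lambda\in\Cb$ if $\phi(S_t(x))=e^{\lambda t}\phi(x)$ along the trajectory segments under consideration.

\section{Non-recurrent sets and eigenfunctions}

Fix $T\in(0,\infty)$. A set $\Gamma\subset X$ is \emph{non-recurrent} if $S_t(\Gamma)\cap\Gamma=\emptyset$ for every $t\in(0,T]$. Such a set sweeps out the region
\[
X_T=\{S_t(x)\mid x\in\Gamma,\ t\in[0,T]\}.
\]
Each point of $X_T$ comes from exactly one pair $(x,t)$. Indeed, if $S_t(x)=S_s(y)$ with $x,y\in\Gamma$ and $0\le s\le t\le T$, then $S_{t-s}(x)=y$ by injectivity, so $t=s$ and $x=y$. Hence an eigenvalue $\lambda\in\Cb$ and a \emph{boundary function} $g\in\C(\Gamma)$ determine an eigenfunction on $X_T$ through\footnote{This is Eq.~(10) of~\cite{km}. The equivalent form $\phi_{\lambda,g}=e^{-\lambda\tau}(g\circ S_\tau)$ used there involves the hitting time $\tau\in[-T,0]$ of $\Gamma$, which we shall not need.}
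\begin{equation}\label{eq:phi}
\phi_{\lambda,g}(S_t(x))=e^{\lambda t}g(x),\qquad x\in\Gamma,\quad t\in[0,T].
\end{equation}
If $\Gamma$ is compact, the continuous bijection $(x,t)\mapsto S_t(x)$ from $\Gamma\times[0,T]$ to $X_T$ is a homeomorphism, and so $\phi_{\lambda,g}\in\C(X_T)$.

The density theorem assumes only that $\Gamma$ is closed. Its assumption on the boundary functions, however, already implies compactness.

\begin{lemma}\label{lem:compact}
Let $\Gamma\subset\Rb^n$ be closed and let the span of $g_1,g_2,\ldots\in\C(\Gamma)$ be dense in $\C(\Gamma)$ with respect to uniform convergence. Then $\Gamma$ is compact.
\end{lemma}
\begin{proof}
Otherwise there are points $x_j\in\Gamma$ with $\|x_j\|_2$ strictly increasing to infinity. Piecewise linear interpolation in $\|x\|_2$ gives $g\in\C(\Gamma)$ with $g(x_j)=j+j\sum_{i\le j}|g_i(x_j)|$. Any combination $\gamma=\sum_{i\le N}c_ig_i$ satisfies $|g(x_j)-\gamma(x_j)|\ge j$ for all $j\ge\max\{N,|c_1|,\ldots,|c_N|\}$. Thus $g$ cannot be uniformly approximated.\footnote{The lemma also holds if $\C(\Gamma)$ is read as the space of bounded continuous functions. By the same interpolation, evaluation at the points $x_j$ would map this separable space continuously onto the non-separable space $\ell^\infty$.}
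\end{proof}

\subsection{Span of the eigenfunctions}

For $\Lambda_0\subset\Cb$, let $\lattice(\Lambda_0)$ be the set of finite linear combinations of elements of $\Lambda_0$ with coefficients in $\Nb_0$. For $\Lambda\subset\Cb$ and $G\subset\C(\Gamma)$, put
\[
\Phi_{\Lambda,G}=\{\phi_{\lambda,g}\mid\lambda\in\Lambda,\ g\in G\}.
\]
We can now state and prove the theorem of Korda and Mezi\'c.

\begin{theorem}[{\cite[Theorem 2]{km}}]\label{thm:main}
Suppose that $\Gamma$ is non-recurrent and closed in $\Rb^n$, and that the span of $G=\{g_i\}_{i=1}^\infty\subset\C(\Gamma)$ is dense in $\C(\Gamma)$ in the supremum norm. Let $\Lambda=\lattice(\Lambda_0)$, where $\Lambda_0=\bar\Lambda_0\subset\Cb$ has an element with non-zero real part. Then for every $h\in\C(X_T)$ and $\epsilon>0$ there is $\psi\in\spn\Phi_{\Lambda,G}$ with
\[
\sup_{X_T}|h-\psi|<\epsilon.
\]
\end{theorem}

\begin{proof}
Choose $\lambda\in\Lambda_0$ with $a:=\lambda+\bar\lambda\ne0$. Then $a$ is real, $ja\in\Lambda$ for all $j\in\Nb_0$, and
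\[
p(t)=\frac{e^{at}-1}{e^{aT}-1}
\]
increases strictly from $0$ to $1$ on $[0,T]$. There is a constant $K\ge0$ such that
\begin{equation}\label{eq:quad}
|h(S_t(x))-h(S_s(x))|\le\frac\epsilon3+K\big(p(t)-p(s)\big)^2,\qquad x\in\Gamma,\quad s,t\in[0,T].
\end{equation}
Indeed, by Lemma~\ref{lem:compact} the triples $(x,s,t)$ at which the left side is at least $\epsilon/3$ form a compact set. On this set $s\neq t$, so the left side divided by $(p(t)-p(s))^2$ is continuous and hence bounded.

Fix an integer $m>K/\epsilon$. For $k=0,\ldots,m$, let $t_k=p^{-1}(k/m)$ and choose $\gamma_k\in\spn G$ with $|h\circ S_{t_k}-\gamma_k|\le\epsilon/3$ on $\Gamma$. Define
\begin{equation}\label{eq:psi}
\boxed{\;\psi(S_t(x))=\sum_{k=0}^m w_k(t)\,\gamma_k(x),\qquad w_k(t)=\binom mk p(t)^k\big(1-p(t)\big)^{m-k}.\;}
\end{equation}
Each $w_k$ is a polynomial in $e^{at}$. So $\psi$ is a linear combination of the functions $e^{jat}g_i(x)=\phi_{ja,g_i}(S_t(x))$, that is, $\psi\in\spn\Phi_{\Lambda,G}$.

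The numbers $w_k(t)$ are the probabilities of $k$ successes in $m$ independent trials with success probability $p(t)$. They are nonnegative, they sum to one, and\footnote{The sum in~(\ref{eq:var}) is the variance of the average of $m$ independent variables, each with mean $p(t)$ and variance $p(t)(1-p(t))$.}
\begin{equation}\label{eq:var}
\sum_{k=0}^m w_k(t)\Big(p(t)-\frac km\Big)^2=\frac{p(t)(1-p(t))}m\le\frac1{4m}.
\end{equation}
Using~(\ref{eq:quad}) with $s=t_k$, we obtain for all $x\in\Gamma$ and $t\in[0,T]$
\begin{align*}
|h(S_t(x))-\psi(S_t(x))|&\le\sum_{k=0}^m w_k(t)\,|h(S_t(x))-\gamma_k(x)|\\
&\le\sum_{k=0}^m w_k(t)\Big[\frac{2\epsilon}3+K\Big(p(t)-\frac km\Big)^2\Big]\le\frac{2\epsilon}3+\frac K{4m}.
\end{align*}
The last quantity does not depend on $(x,t)$ and is less than $\epsilon$.
\end{proof}

\paragraph{Why no reduction is needed} In an arbitrary sum of eigenfunctions, the errors made in approximating the boundary functions add up, and each is multiplied by $|e^{\lambda t}|$. This is what the first step of the proof in~\cite{km} has to control. Formula~(\ref{eq:psi}) is a convex combination, so these errors are only averaged, and one tolerance $\epsilon/3$ serves for every $m$.

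\paragraph{Why no algebra is needed} Eigenfunctions are never multiplied, conjugated or used to separate points. All the dependence on the initial condition is carried by the snapshots $h\circ S_{t_k}$, and only the time variable is discretized. The hypotheses on $\Lambda_0$ enter once, to produce the real number $a$.

\paragraph{Example (role of compactness)} The theorem becomes false if the sequence $G$ is replaced by all of $\C(\Gamma)$ and $\Gamma$ is merely closed. Take $\dot x=(0,1)$ on $\Rb^2$, $\Gamma=\Rb\times\{0\}$, $T=2\pi$ and $h(x_1,x_2)=e^{\mathrm{i}x_1x_2}$. The functions $h(j,\cdot)$, $j\in\Nb$, have norm $1$ and mutual distance $2$ in $\C([0,T])$. If $\psi$ is a finite sum of eigenfunctions~(\ref{eq:phi}), then all the functions $\psi(j,\cdot)$ lie in one finite-dimensional space of exponential sums. If $\delta=\sup_{X_T}|h-\psi|$ were less than $1$, they would form a bounded sequence in that space with mutual distances at least $2-2\delta>0$, which is impossible.

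\subsection{Number of eigenfunctions}

In the algorithm of~\cite{km}, the boundary functions are optimized rather than taken from a fixed list. With this freedom, formula~(\ref{eq:psi}) also bounds the number of eigenfunctions required. The bound is the classical one for Bernstein polynomials, transported by $p$.

\begin{corollary}\label{cor:rate}
Let $\Gamma$ be compact and non-recurrent, and let $a\in\Rb\setminus\{0\}$. Suppose that $h\in\C(X_T)$ satisfies $|h(S_t(x))-h(S_s(x))|\le L|t-s|$ for all $x\in\Gamma$ and $s,t\in[0,T]$. Then for every $m\in\Nb$ there are $q_0,\ldots,q_m\in\C(\Gamma)$ such that
\[
\sup_{X_T}\Big|h-\sum_{j=0}^m\phi_{ja,q_j}\Big|\le\frac{e^{|a|T}-1}{2|a|}\,\frac L{\sqrt m}.
\]
\end{corollary}
\begin{proof}
Take $\gamma_k=h\circ S_{t_k}$ in~(\ref{eq:psi}). Collecting the powers of $e^{at}$ gives $\psi=\sum_{j=0}^m\phi_{ja,q_j}$ with $q_j\in\C(\Gamma)$. On $[0,T]$ we have $p'\ge1/M$, where $M=(e^{|a|T}-1)/|a|$, and hence $|t-t_k|\le M|p(t)-k/m|$. By the Cauchy--Schwarz inequality and~(\ref{eq:var}),
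\[
|h(S_t(x))-\psi(S_t(x))|\le LM\sum_{k=0}^m w_k(t)\Big|p(t)-\frac km\Big|\le\frac{LM}{2\sqrt m}.
\]
\end{proof}

The bound involves only $a$, $T$, $L$ and $m$, and not the dimension of the state. It does not account for the cost of representing the functions $q_j$, which depend on $h$, and we do not claim that the rate is optimal.

\section{Conclusion}

The density theorem of~\cite{km} follows, under its original hypotheses, from a binomial average of snapshots along the flow. Beyond the basic properties of the flow, the proof uses only compactness and the variance of the binomial distribution. It also exhibits the approximant, which involves only the eigenvalues $0,a,\ldots,ma$.

\begin{thebibliography}{99}

\bibitem{akr} J.~M. Aldaz, O.~Kounchev, and H.~Render. Bernstein operators for exponential polynomials. \emph{Constructive Approximation}, 29, 2009. arXiv:0805.1618.

\bibitem{bernstein} S.~N. Bernstein. D\'emonstration du th\'eor\`eme de Weierstrass fond\'ee sur le calcul des probabilit\'es. \emph{Communications de la Soci\'et\'e Math\'ematique de Kharkov}, 13:1--2, 1912.

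\bibitem{kegp} P.~Bevanda, M.~Beier, A.~Lederer, A.~Capone, S.~Sosnowski, and S.~Hirche. Koopman-equivariant Gaussian processes. arXiv:2502.06645, 2025.

\bibitem{kkr} P.~Bevanda, M.~Beier, A.~Lederer, S.~Sosnowski, E.~H\"ullermeier, and S.~Hirche. Koopman kernel regression. In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2305.16215.

\bibitem{bollt} E.~M. Bollt. Geometric considerations of a good dictionary for Koopman analysis of dynamical systems: cardinality, ``primary eigenfunction,'' and efficient representation. arXiv:1912.09570, 2019.

\bibitem{koopman} B.~O. Koopman. Hamiltonian systems and transformation in Hilbert space. \emph{Proceedings of the National Academy of Sciences}, 17(5):315--318, 1931.

\bibitem{km} M.~Korda and I.~Mezi\'c. Optimal construction of Koopman eigenfunctions for prediction and control. \emph{IEEE Transactions on Automatic Control}, 65(12):5114--5129, 2020. arXiv:1810.08733. Numbering follows the arXiv version of May 2020.

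\bibitem{korovkin} P.~P. Korovkin. On convergence of linear positive operators in the space of continuous functions. \emph{Doklady Akademii Nauk SSSR}, 90:961--964, 1953.

\bibitem{mezic} I.~Mezi\'c. Spectrum of the Koopman operator, spectral expansions in functional spaces, and state space geometry. arXiv:1702.07597, 2017.

\bibitem{mn} S.~Morigi and M.~Neamtu. Some results for a class of generalized polynomials. \emph{Advances in Computational Mathematics}, 12:133--149, 2000.

\bibitem{ym} R.~Yadav and A.~Mauroy. Approximation of the Koopman operator via Bernstein polynomials. arXiv:2403.02438, 2024.

\end{thebibliography}

\end{document}
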